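# A Short Proof of Convergence for Fitted Q-Iteration with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is presented of the batch convergence theorem of Chowdhary, Liu, Grande, Walsh, How and Carin: fitted Q-iteration with a Gaussian process (GP) is a contraction once the regularization parameter is large enough. The proof writes the posterior mean as a signed average of the targets and of its own values. A single use of the contraction principle then constructs the mean and bounds it, for finite and infinite data alike. This recovers the original threshold for finite data. For infinite sparsified data, one geometric series gives an explicit threshold, and the contraction holds on the entire state-action space.

## 1 Introduction

Reinforcement learning (RL) from a fixed batch of experience is often carried out by alternating Bellman backups with regression [4]. The backup contracts the supremum norm, but the regression may expand it, and the iteration can then diverge. Chowdhary et al. [1] showed that when the regression uses a GP, a sufficiently large noise variance prevents this. Their main result has two parts. The first (their Theorem 1) gives an explicit variance for finite data. The second (their Theorem 2) shows that a finite variance still suffices for infinitely many points, if the points pass a linear independence test and the kernel decays exponentially.

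The proof in [1] bounds the kernel matrix and its regularized inverse separately. The inverse is controlled by Varah's theorem on diagonally dominant matrices [12]. For infinite data, the kernel matrix is controlled through the monotonicity of conditional variance, a reduction to lattice packings, Ehrhart's theory of lattice points, a sum over concentric spheres, and the integral test. That computation is carried out for the squared exponential kernel.

In this paper, both parts are derived from one observation. With enough regularization, each value of the posterior mean is a linear combination of the targets and of other values of the mean, with total absolute weight at most one, of which at most one half falls on the mean. No inverse has to be estimated, and infinite data need no separate existence argument. The only geometric fact used is that a small cube contains at most one data point. The only outside theorem used is Banach's contraction principle. The separate results of [1] on sparsification error and online learning are not treated here.

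## 2 Background

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, bounded rewards and discount factor $\gamma\in[0,1)$. Write $\|f\|_X=\sup_{z\in X}|f(z)|$. The subscript is omitted when the supremum runs over the whole domain of a function or sequence.

### 2.1 Reinforcement Learning

A batch is a finite or infinite sequence of transitions $\langle s_i,a_i,r_i,s_i'\rangle$. Put $z_i=(s_i,a_i)$; repetitions are allowed. The sampled pairs and the successor pairs are

$$Z=\{z_i\}_i,\qquad Z'=\{(s_i',b): i\ge1,\ b\in\mathcal A\}.$$

Given a bounded function $Q$, fitted Q-iteration fits a new function to the targets

$$y_i^Q=r_i+\gamma\sup_{b\in\mathcal A}Q(s_i',b).$$

Since $|\sup f-\sup g|\le\sup|f-g|$, the targets of two bounded functions satisfy

$$\|y^Q-y^P\|\le\gamma\|Q-P\|_{Z'}.\tag{1}$$

It is therefore enough to show that the regression does not expand the supremum norm.

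### 2.2 Related Work

The reduction to non-expansive regression is due to Gordon [6], who applied it to averagers. Wang [14] recently extended that approach using nonnegative normalized kernels. A GP is not an averager in general, because its weights can be negative.

Apart from [1], the closest results are those of Lim and Lee [7], developed further in [15]. They treat ridge regression with finitely many features on a finite state-action space. They observe that the regression operator tends to zero as the regularization grows, and they give a sufficient threshold in terms of matrix norms. The same limit shows at once that *some* variance works for a fixed finite GP. It does not give the threshold of [1], or one that is independent of the number of points.

Kernel sums over separated points have long been bounded by packing arguments in interpolation theory [8]. Terenin et al. [11] use such an argument to bound the eigenvalues of sparse GP matrices, under weaker decay than is assumed here. It could replace the lattice argument of [1], but the estimate of the inverse, and its extension to infinite matrices, would still be needed.

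The ingredients used below are classical. Identity (3) appears in the theory of regularization networks [9]. Moving the diagonal term to the left side is Jacobi's splitting [13], which exploits the same diagonal dominance as Varah's bound. That the linear independence test separates the accepted points is used in [3] and in [1]. Summing one cube at a time is the basic estimate for Wiener amalgam spaces [5]. The contribution here is the arrangement: the splitting is applied to the posterior mean itself, where it gives existence, uniqueness and the required bound together.

### 2.3 Gaussian Processes

Let $k$ be a positive semidefinite kernel on $\mathcal S\times\mathcal A$. Put $K_{ij}=k(z_i,z_j)$ and $\|K\|_\infty=\sup_i\sum_j|K_{ij}|$. Let $\lambda$ be the noise variance, or regularization parameter, written $\omega_n^2$ in [1]. Under a zero-mean prior, the posterior mean for targets $y$ is [10]

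$$m(z)=\sum_i\alpha_i k(z,z_i),\qquad (K+\lambda I)\alpha=y.\tag{2}$$

For infinite data, $\alpha$ is required to be a bounded sequence. Row $i$ of the linear system reads $\lambda\alpha_i=y_i-m(z_i)$. Eliminating $\alpha$ gives

$$\lambda\, m(z)=\sum_i k(z,z_i)\,\bigl(y_i-m(z_i)\bigr).\tag{3}$$

Conversely, if $\lambda>0$, a solution of (3) gives a solution of (2) through $\alpha_i=(y_i-m(z_i))/\lambda$. So on any set $X\supseteq Z$ where $\sum_i|k(z,z_i)|$ is bounded, the posterior mean is the same thing as a bounded solution of (3).

The linear independence test [2, 3] accepts a point $z_i$ only if $\beta_i\ge\beta_{tol}>0$, where

$$\beta_i=k(z_i,z_i)-\mathbf k_i^TK_{<i}^{-1}\mathbf k_i=\min_v\bigl\{k(z_i,z_i)-2v^T\mathbf k_i+v^TK_{<i}v\bigr\}.\tag{4}$$

Here $K_{<i}$ is the kernel matrix of the points already accepted, and $\mathbf k_i=(k(z_j,z_i))_{j<i}$. The second equality follows by completing the square. As in Theorem 2 of [1], a *sparsified* batch consists of the accepted points only.

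## 3 Batch Off-Policy RL with a GP

The approximate Bellman operator $T$ sends $Q$ to the posterior mean for the targets $y^Q$. The following lemma contains the whole contraction argument.

**Lemma 1.** *Let $X\supseteq Z$ be a set on which $\sum_i|k(z,z_i)|$ is bounded, and put*

$$R=\sup_{z\in X}\ \sum_{i:\,z_i\ne z}|k(z,z_i)|.$$

*If $\lambda>0$ and $\lambda\ge2R$, then every bounded $y$ has a unique posterior mean $m$ on $X$, and $\|m\|_X\le\|y\|$. Consequently,*

$$\|TQ-TP\|_X\le\gamma\|Q-P\|_{Z'}.\tag{5}$$

*Proof.* Let $D(z)=\sum_{i:\,z_i=z}k(z,z)\ge0$. Moving $D(z)m(z)$ to the left side turns (3) into $m=Fm$, where

$$(Ff)(z)=\frac{\sum_i k(z,z_i)\,y_i-\sum_{i:\,z_i\ne z}k(z,z_i)\,f(z_i)}{D(z)+\lambda}.$$

In the numerator, the coefficients of $y$ have total absolute value at most $D(z)+R$, and those of $f$ at most $R$. The denominator is at least $D(z)+2R$. Hence $F$ is a $\tfrac12$-contraction on the bounded functions on $X$, and it maps the closed ball $\|f\|_X\le\|y\|$ into itself. By the contraction principle, $F$ has exactly one bounded fixed point, and that point lies in the ball.

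Since (3) is linear, $TQ-TP$ is the posterior mean for $y^Q-y^P$. Now (5) follows from (1). □

### 3.1 Batch GP-Fitted Q-Iteration

It remains to bound $R$. We first do this for finite data.

**Theorem 1.** *Suppose the batch has $N$ transitions and the kernel is bounded above by $k_{\max}>0$.*

*(a) If $k(z_i,z_i)=k_{\max}$ for all $i$ and $\lambda\ge2(\|K\|_\infty-k_{\max})$, then $\|TQ-TP\|_Z\le\gamma\|Q-P\|_{Z'}$. In particular, $T$ is a $\gamma$-contraction on $Z$ when $Z'\subseteq Z$.*

*(b) For any diagonal and any successors, $T$ is a $\gamma$-contraction on the bounded functions on $\mathcal S\times\mathcal A$ whenever $\lambda\ge2Nk_{\max}$.*

*Proof.* For (a), take $X=Z$ in Lemma 1, so that $R\le\|K\|_\infty-k_{\max}$. The value $\lambda=0$ is permitted only when $K=k_{\max}I$, in which case $m(z_i)=y_i$ and (1) suffices. For (b), take $X=\mathcal S\times\mathcal A$. Positive semidefiniteness gives $|k|\le k_{\max}$, so $R\le Nk_{\max}$. □

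The threshold in (a) is exactly that of [1], and it is at most $2N$ under the normalization $k_{\max}\le1$. The two side conditions in (a) are implicit in the original proof, which replaces $Z'$ by $Z$ in its inequality (5) and takes the diagonal to be $k_{\max}$ in its inequality (6). Appendix A shows that this threshold can fail without either condition.

The next theorem removes the dependence on $N$. Let $\mathcal S\times\mathcal A\subseteq\mathbb R^d$, with discrete actions encoded as coordinates. Continuity of the kernel is used only through a number $\delta>0$ such that

$$\|z-w\|_\infty<\delta\quad\Longrightarrow\quad k(z,z)-2k(z,w)+k(w,w)<\beta_{tol}.\tag{6}$$

Such a $\delta$ exists for every uniformly continuous kernel, and hence for every Mercer kernel on a compact domain. It also exists for every continuous stationary kernel on $\mathbb R^d$, including the squared exponential kernel treated in [1]. On an unbounded domain, the conclusion can fail if no such $\delta$ exists (Appendix A).

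**Theorem 2.** *Suppose $k$ satisfies (6) and decays exponentially, that is, $|k(z,w)|\le Ce^{-c\|z-w\|_1}$ for some $C,c>0$. Let*

$$\lambda\ge2C\left(\frac{2}{1-e^{-c\delta}}\right)^{d}.$$

*Then for every batch sparsified with tolerance $\beta_{tol}$, finite or infinite, $T$ is well defined and is a $\gamma$-contraction on the bounded functions on $\mathcal S\times\mathcal A$.*

*Proof.* For $j<i$, take $v$ to be the $j$th coordinate vector in (4). This gives

$$\beta_{tol}\le k(z_i,z_i)-2k(z_i,z_j)+k(z_j,z_j),$$

so $\|z_i-z_j\|_\infty\ge\delta$ by (6).

Fix $z$ and tile $\mathbb R^d$ by the cubes $z+\delta(n+[0,1)^d)$, $n\in\mathbb Z^d$. Each cube contains at most one data point. Along each axis, the intervals of the tiling lie at distances $0,0,\delta,\delta,2\delta,2\delta,\dots$ from the corresponding coordinate of $z$. The bound on $k$ factors over the coordinates, so

$$\sum_i|k(z,z_i)|\le C\Bigl(2\sum_{t=0}^\infty e^{-c\delta t}\Bigr)^{d}\le\frac\lambda2.\tag{7}$$

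Apply Lemma 1 with $X=\mathcal S\times\mathcal A$. □

Since the right side of (5) involves only $Z'$, the same $\lambda$ also gives a contraction in the norm $\|\cdot\|_Z$ used in [1] whenever $Z'\subseteq Z$. The threshold depends only on the kernel, the dimension and the tolerance, so it can be fixed before any data are collected.

In each case where $T$ is a contraction, it has a unique fixed point $\bar Q$, and $\|T^tQ-\bar Q\|\le\gamma^t\|Q-\bar Q\|$ in the corresponding norm for every bounded $Q$. As in the two original theorems, this is a guarantee of convergence. It does not bound the distance from $\bar Q$ to the optimal Q-function.

## 4 Conclusions

The batch convergence theorem of [1] follows from counting weights in the equation that the posterior mean satisfies. The diagonal of the kernel appears in both the numerator and the denominator of that equation, so only the off-diagonal mass has to be offset by regularization. This explains the threshold $2(\|K\|_\infty-k_{\max})$. For sparsified data, that mass is bounded by a geometric series. The same argument establishes two facts that the original proof leaves open: the infinite-data posterior mean exists, and the contraction holds at unsampled state-action pairs.

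## Appendices

The proofs above do not depend on the appendices.

### A The Implicit Conditions Cannot Be Dropped

Each example has one action, zero rewards and $\gamma>0$, so $T$ is linear.

**Successors outside the data.** Take three states $z_1,z_2,w$ with kernel matrix

$$\begin{pmatrix}1&0.1&0.7\\0.1&1&0.7\\0.7&0.7&1\end{pmatrix}.$$

Its leading minors are $1$, $0.99$ and $0.108$, so it is positive definite. Sample $z_1$ and $z_2$, and let both lead to $w$. The threshold in Theorem 1(a) is $\lambda=0.2$. At this value $(TQ)(w)=\frac{14}{13}\gamma\,Q(w)$, so the iteration diverges when $\gamma>13/14$ and $Q(w)\ne0$.

**A nonconstant diagonal.** Sample three states, all leading to $z_1$, with

$$K=\begin{pmatrix}4&2&0\\2&1&0\\0&0&23/4\end{pmatrix},\qquad k_{\max}=23/4.$$

The threshold in Theorem 1(a) is $\lambda=1/2$. The upper left block $B$ satisfies $B^2=5B$, so $B(B+\lambda I)^{-1}=\frac2{11}B$. Hence $(TQ)(z_1)=\frac{12}{11}\gamma\,Q(z_1)$, and the iteration diverges when $\gamma>11/12$ and $Q(z_1)\ne0$. Lemma 1 still applies and gives the valid threshold $2R=4$.

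**Continuity without (6).** For each $n\ge1$, place one hub $h_n$ and $n$ leaves at distinct points of $[2n,2n+1]$. These points form a discrete state space, on which every kernel is continuous. Let $k$ equal $1$ on the diagonal, $1/(2\sqrt n)$ between $h_n$ and each of its leaves, and $0$ otherwise.

This kernel is bounded and vanishes beyond distance $1$, so it decays exponentially. The eigenvalues of each block lie in $\{1/2,1,3/2\}$. Thus $k$ is positive definite and, by (4), all the points pass the test for any $\beta_{tol}<1/2$.

Sample every state, let each lead to itself, and let $Q$ be the indicator of the leaves. Solving (2) in block $n$ gives

$$(TQ)(h_n)=\frac{2\gamma\lambda\sqrt n}{4(1+\lambda)^2-1}.$$

This is unbounded in $n$ for every $\lambda>0$, so no positive regularization makes $T$ a contraction.

### B Infinite Data as a Limit of Finite Data

In the setting of Theorem 2, the posterior mean $m$ is the pointwise limit of the ordinary posterior means $m_N$ computed from the first $N$ points.

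To see this, note that Lemma 1 bounds both $m$ and $m_N$ by $\|y\|$. Subtracting their equations (3) gives

$$\lambda|m_N(z)-m(z)|\le\sum_{i\le N}|k(z,z_i)|\,|m_N(z_i)-m(z_i)|+2\|y\|\sum_{i>N}|k(z,z_i)|.$$

Put $u(z)=\limsup_N|m_N(z)-m(z)|\le2\|y\|$. The terms on the right are dominated by the summable sequence $2\|y\|\,|k(z,z_i)|$. The reverse Fatou lemma and (7) therefore give $\lambda u(z)\le\frac\lambda2\|u\|$ for all $z$. Hence $u=0$.
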